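# Prescribed Convergence Curves and the Limits of Early Termination for Interior Point Methods

Claude

*Autonomous unpublished manuscript*

*Convergence depth control stops an interior point method once the objective has nearly ceased to improve. This article asks what the history of a run can say about the improvement that remains. Two iterations for linear programs are studied, both started on the central path with prescribed barrier parameters: exact solution of each barrier problem, and one undamped primal-dual Newton step per parameter. In both, the objective can receive any prescribed fraction in (0,1) of each of $T$ reductions of the duality gap, if there are enough variables. For exact barrier solutions, two degrees of freedom suffice. In that case, for fractions in $[\delta,1-\delta]$ with fixed $\delta\le 1/4$ and a barrier reduction factor $\exp(-h)$ with $h\le1$, the number of variables needed is $\Theta(T+h^{-2})$. With $T+1$ degrees of freedom, the first $T$ primal and dual iterates can be shared by problems whose optimal values fill almost the whole final duality gap. In the worst case, therefore, no safe termination rule that reads the iterates but not the constraint matrix improves on the duality gap test by a constant factor.*

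**Keywords:** convergence depth control, interior point methods, termination criteria, central path, lower bounds

## Introduction

A run of an interior point method ends with a judgment that the remaining improvement is not worth computing. Chen et al.[1] observed that the solver IPOPT[2] often gains almost all of its improvement early, and they likened this to the Pareto principle. Building on Wang et al.,[3] they proposed convergence depth control (CDC). It stops when the infeasibility, the barrier parameter, and the predicted or recent objective improvement are small. They bound a criticality measure by the infeasibility, the barrier parameter, and the predicted improvement, with a problem-dependent constant. Their process models have thousands of variables and between two and sixteen degrees of freedom.

One might hope to improve CDC by waiting longer, fitting a convergence rate, or extrapolating the iterates. Each proposal needs some law that links the past of a run to its future. We determine how much of such a law exists for linear programs.

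Along the central path, the primal and dual errors decrease and add up to the duality gap.[4,5] Mizuno et al.[6] studied when Newton steps preserve this monotonicity, and Zong et al.[7] bounded the primal error at a central point from both sides. Particular badly behaved paths have been built with redundant constraints,[8] tropical geometry,[9] and specially designed barriers.[10] For Newton's method in nonconvex minimization, iterates can be prescribed by interpolating the objective,[11] but a linear program has no free function to interpolate.

The closest result in spirit is that of Greenbaum et al.,[12] who showed that GMRES can have any nonincreasing residual curve. We know of no earlier counterpart for interior point methods. For the two iterations described in the abstract, we prove the following.

- For exact barrier solutions, the classical conditions characterize the finite convergence curves, even with two degrees of freedom (Theorem 1). The size of the construction has optimal order (Theorem 2).
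- In both iterations, each such curve is produced by one sequence of iterates that is common to a family of problems. The final error over this family ranges from a fraction $\delta$ to a fraction $1-\delta$ of the duality gap (Theorem 3).
- On suitable problems, every safe rule based on the iterates must run as long as the duality gap test, up to an arbitrarily small change in its tolerance (Theorem 4).

Two devices are borrowed. Repeating a constraint to steer the path is due to Deza et al.[8] and their earlier work. Matching moments with equally weighted points is the theme of averaging sets.[13]

The second section fixes the iterations and recalls the central path. The third section contains the constructions. The fourth applies them to termination and gives the sharp bound that a predicted improvement does certify.

## Interior Point Methods

### Problem and iteration models

Consider

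$$\min_x\ f(x)=g^Tx\quad\text{s.t.}\quad A^Tx=b,\quad x\ge0,\tag{1}$$

where $A\in\mathbb R^{n\times m}$ has rank $m$. Let $f^*$ be the optimal value and $L=\ker A^T$. The number of degrees of freedom is $\dim L$. A vector $v=g+A\lambda\ge0$ is dual feasible, and then $f(x)-f^*\le x^Tv$ for every feasible $x$.

All problems below have strictly feasible primal and dual points. Such a problem is called *regular* if its primal solution is unique. We write $X=\operatorname{diag}(x)$, $e$ for the vector of ones, and $e_i$ for the unit vectors.

The central point $(x(\mu),v(\mu))$ is the unique strictly feasible pair with $Xv=\mu e$. Fix $\mu_0>\dots>\mu_T>0$ and start at $(x_0,v_0)=(x(\mu_0),v(\mu_0))$. The later iterates are strictly feasible pairs defined by one of two models:

$$X_kv_k=\mu_ke,\tag{C}$$

$$X_{k-1}v_k+X_kv_{k-1}=X_{k-1}v_{k-1}+\mu_ke.\tag{N}$$

Model (C) gives the outer iterates of the Fiacco-McCormick method with exactly solved barrier problems. Model (N) takes one full primal-dual Newton step per barrier parameter. The Newton system is nonsingular, so any strictly feasible sequence satisfying (N) is the Newton sequence.

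In both models $x_k^Tv_k=n\mu_k$. The errors $f(x_k)-f^*$ are therefore described by the *shares*

$$p_k=\frac{f(x_{k-1})-f(x_k)}{n(\mu_{k-1}-\mu_k)}\quad(1\le k\le T),\qquad p_*=\frac{f(x_T)-f^*}{n\mu_T}.\tag{2}$$

### The objective along the central path

The next lemma collects standard facts.[4,5,14] Dots denote derivatives in $\mu$. Put $p(\mu)=g^T\dot x/n$ and $u=\mu X^{-1}\dot x$.

**Lemma 1.** The vector $u$ is the orthogonal projection of $e$ onto $X^{-1}L$, and

$$np=e^Tu=\|u\|^2,\qquad |\mu\dot p|\le\sqrt n.$$

Unless $b=0$ or $f$ is constant on the feasible set, all shares in model (C) lie in $(0,1)$.

**Proof.** Differentiating $Xv=\mu e$ gives $e=u+X\dot v$. Here $u\in X^{-1}L$ and $X\dot v\in(X^{-1}L)^\perp$. Thus $u$ is the projection, and $g^T\dot x=v^T\dot x=e^Tu=\|u\|^2$.

It follows that $p=0$ exactly when $g\in L^\perp$, and $p=1$ exactly when $b=0$. Each share is the mean of $p$ over an interval, which proves the last assertion.

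Let $w=\mu^2X^{-1}\ddot x\in X^{-1}L$. Then $\mu\dot u_i=u_i-u_i^2+w_i$ and $n\mu\dot p=e^Tw=u^Tw$. Differentiating $np=\|u\|^2$ and eliminating $u^Tw$ gives $n\mu\dot p=-2\sum_iu_i^2(1-u_i)$. Hence

$$|\mu\dot p|\le2p\|e-u\|=2p\sqrt{n(1-p)}\le\sqrt n.\qquad■$$

## Attainable Convergence Curves and Related Properties

### Central iterates with two degrees of freedom

**Assumptions A.** For some $0<\delta\le1/2$ and $0<h\le1$:

(A1) The prescribed shares $p_1,\dots,p_T,p_*$ lie in $[\delta,1-\delta]$.

(A2) $\delta h\le\ln(\mu_{k-1}/\mu_k)\le h/\delta$ for all $k$.

Any finite barrier sequence and any shares in $(0,1)$ satisfy these assumptions for some $\delta$ and $h$. In this subsection, $\lesssim$ and $\asymp$ hide constants that depend only on $\delta$.

The plan is to place the desired central points on a convex polygonal line and to put one constraint just below each point. A fixed point argument then corrects for the influence of the other constraints.

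Put $t_k=n\mu_k$. The desired primal and dual errors are

$$f_k=p_*t_T+\sum_{i>k}p_i(t_{i-1}-t_i),\qquad D_k=t_k-f_k.$$

By Assumptions A, $f_k\asymp D_k\asymp t_k\asymp t_{k-1}$ and $f_{k-1}-f_k\asymp D_{k-1}-D_k\asymp ht_k$.

Let $\Omega$ be the nonempty compact convex set of parameters $(a_k,\rho_k)_{k=0}^T$ satisfying

$$\mu_k\le\rho_k\le2\mu_k,\qquad\frac12\le\frac{a_k}{D_k}\le\frac32,\qquad\frac12\le\frac{a_{k-1}-a_k}{D_{k-1}-D_k}\le\frac32.$$

For such parameters, set $\bar a_k=(a_{k-1}+a_k)/2$, $y_0=1$, and

$$\frac{y_k}{y_{k-1}}=\frac{f_k+\bar a_k}{f_{k-1}+\bar a_k},\qquad s_k=\frac{f_k+a_k}{y_k},\qquad S_{kj}=f_k+a_j-s_jy_k.\tag{3}$$

Also write $M_{kj}=\max\{t_k,t_j\}$ and $q_{kj}=\min\{1,h|k-j|\}$.

**Lemma 2.** Suppose Assumptions A hold. On $\Omega$, the ratio $f_k/y_k$ decreases in $k$, and for $j\ne k$,

$$S_{kj}\gtrsim M_{kj}q_{kj}^2,\qquad|S_{kj}-S_{k-1,j}|\lesssim hM_{kj}q_{kj}.$$

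**Proof.** Let $\bar s_k=(f_k+\bar a_k)/y_k=(f_{k-1}+\bar a_k)/y_{k-1}$. Since $y_k<y_{k-1}$ and $\bar a_k>0$, this identity gives $f_k/y_k<f_{k-1}/y_{k-1}$. From (3),

$$\ln\frac{y_{k-1}}{y_k}\asymp\ln\frac{s_{k-1}}{\bar s_k}\asymp\ln\frac{\bar s_k}{s_k}\asymp h,\qquad s_ky_k\asymp t_k.\tag{4}$$

Moreover, $S_{jj}=0$ and

$$S_{kj}-S_{k-1,j}=(y_{k-1}-y_k)(s_j-\bar s_k).\tag{5}$$

Let $l=\min\{k,j\}$ and $r=\min\{|k-j|,\lceil1/h\rceil\}$, so that $q_{kj}\le hr\le2$. Summing (5) gives

$$S_{kj}=\sum_{i=l+1}^{\max\{k,j\}}(y_{i-1}-y_i)\,|s_j-\bar s_i|.$$

Keep the first $r$ terms. In these, $y_{i-1}-y_i\asymp hy_l$. The second factor is $\gtrsim h(i-l)s_l$ if $j=l$, and $\gtrsim h(l+r+1-i)s_l$ if $k=l$. Hence $S_{kj}\gtrsim h^2r^2t_l$, which is the first bound.

By (4), the right side of (5) has size $\lesssim hy_k\max\{s_j,\bar s_k\}q_{kj}$. We have $y_ks_j\le y_js_j$ for $j<k$, and $s_j<\bar s_k$ for $j>k$. The second bound follows. ■

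Put $\beta_j=a_j+\rho_j$, and add one index $*$ with $\beta_*=0$ and $s_*=f_T/(2y_T)$. Consider the planar problem

$$\min_{y,z}\ z\quad\text{s.t.}\quad z\ge s_jy-\beta_j\ \ (j=0,\dots,T,*),\qquad y\ge0\ \ (n-T-2\text{ copies}).\tag{6}$$

Its unique solution is the origin. Taking the $n$ slacks as variables puts it in the form (1), with two degrees of freedom.

By Lemma 2, the point $(y_k,f_k)$ is strictly feasible, and $f_k-s_*y_k\ge f_k/2$. The barrier multipliers at this point are

$$w_{kj}=\frac{\mu_k}{S_{kj}+\rho_j},\qquad w_{k*}=\frac{\mu_k}{f_k-s_*y_k}\lesssim\frac1n.$$

With sums that include the index $*$, define

$$W_k=\sum_{j\ne k}w_{kj},\qquad E_k=\sum_{j\ne k}w_{kj}(\beta_j-\beta_k).$$

**Lemma 3.** Suppose Assumptions A hold and $\theta=(T+h^{-2})/n\le1$. On $\Omega$,

$$\rho_k\lesssim\theta ht_k,\qquad W_k\lesssim\theta,\qquad|E_k|\lesssim\theta t_k,\qquad|E_k-E_{k-1}|\lesssim\theta ht_k.$$

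**Proof.** The first bound follows from $1/n\le\theta h^2$. For $j\notin\{k,*\}$, Lemma 2 and the definition of $\Omega$ give

$$w_{kj}\lesssim\frac{t_k}{nM_{kj}q_{kj}^2},\qquad|\beta_j-\beta_k|\lesssim M_{kj}q_{kj}.$$

The sum of $q_{kj}^{-2}$ over these $j$ is $\lesssim T+h^{-2}$. This proves the bounds on $W_k$ and $E_k$.

Now let $j\notin\{k-1,k,*\}$. Then $q_{k-1,j}\asymp q_{kj}$ and $M_{k-1,j}\asymp M_{kj}$. Lemma 2 and (A2) give

$$|w_{k-1,j}/w_{kj}-1|\lesssim h/q_{kj}\le1.$$

Also $|\beta_k-\beta_{k-1}|\lesssim ht_k$. The $j$th terms of $E_k$ and $E_{k-1}$ thus differ by

$$\lesssim hM_{kj}w_{kj}\lesssim\frac{ht_k}{nq_{kj}^2},$$

and these differences add up to $\lesssim\theta ht_k$. Each of the four remaining terms has size $\lesssim t_k/(nh)\le\theta ht_k$. ■

**Theorem 1.** Suppose Assumptions A hold. There is a constant $C(\delta)$ such that, for every $n\ge C(\delta)(T+h^{-2})$, some regular problem with $n$ variables and two degrees of freedom has exactly the shares $p_1,\dots,p_T,p_*$ in model (C).

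**Proof.** The point $(y_k,f_k)$ is central for (6) at $\mu_k$ if and only if

$$\sum_jw_{kj}=1,\qquad y_k\sum_jw_{kj}s_j=(n-T-2)\mu_k.$$

By definition, $\sum_jw_{kj}(f_k+\beta_j-s_jy_k)=(T+2)\mu_k$. Given the first condition, the second is therefore equivalent to $\sum_jw_{kj}\beta_j=D_k$. Since $w_{kk}=\mu_k/\rho_k$, the two conditions read

$$\rho_k=\frac{\mu_k}{1-W_k},\qquad a_k=D_k-\rho_k-E_k.\tag{7}$$

Recall that $D_k\asymp t_k$ and $D_{k-1}-D_k\asymp ht_k$. By Lemma 3, the right sides of (7) define a continuous map of $\Omega$ into itself once $\theta$ is below a constant depending on $\delta$. Brouwer's theorem gives a fixed point. For that choice, the central objective values are $f_k$ and the optimal value is zero. ■

Lemma 1 and Theorem 1 identify the nontrivial share vectors of model (C): they form exactly the open cube $(0,1)^{T+1}$.

**Theorem 2.** Let $T\ge2$ and $\mu_k=\mu_0\exp(-hk)$. Suppose every $(p_1,\dots,p_T)\in[1/4,3/4]^T$ occurs in model (C) for some problem with $n$ variables and two degrees of freedom. Then $n\ge(T+h^{-2})/6$.

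**Proof.** The shares $p_1$ and $p_2$ are the means of $p(\mu)$ and $p(\exp(-h)\mu)$ over $[\mu_1,\mu_0]$. Lemma 1 gives $|p_2-p_1|\le h\sqrt n$. Hence $h^{-2}\le4n$, whatever the number of degrees of freedom.

Scaling the variables and replacing $g$ by $v_0$ do not change the shares. We may thus assume $x_0=e$ and $g=\mu_0e$. By the implicit function theorem, the shares are then a smooth function of the plane $L$ alone. Planes in $\mathbb R^n$ form a manifold of dimension $2(n-2)$. An image of positive measure in $\mathbb R^T$ therefore requires $T\le2n$. Adding the two inequalities completes the proof. ■

### Problems with common iterates

We now fix either model and prescribe the iterates one coordinate at a time. The constraint matrix is chosen last.

**Assumptions B.** For some $0<\delta\le1/2$:

(B1) The prescribed shares $p_1,\dots,p_T$ lie in $[\delta,1-\delta]$.

(B2) The ratios $\sigma_k=\mu_k/\mu_{k-1}$ lie in $[\delta,1-\delta]$.

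The symbol $O^*(y)$ denotes a quantity of absolute value at most $(T/\delta)^Cy$, where $C$ is an absolute constant.

A *strand* is a pair of positive sequences $(\xi_k,\zeta_k)_{k=0}^T$ with $\xi_0\zeta_0=\mu_0$ that obeys the scalar equation of the model:

$$\zeta_k=\frac{\mu_k}{\xi_k}\ \ \text{in (C)},\qquad\zeta_k=\frac{\mu_k}{\xi_{k-1}}+\Big(1-\frac{\xi_k}{\xi_{k-1}}\Big)\zeta_{k-1}\ \ \text{in (N)}.\tag{8}$$

Every positive nonincreasing $\xi$ defines a strand. Two facts hold in both models:

- If $\xi_k=\xi_{k-1}$, then $\zeta_k=\mu_k/\xi_k$.
- If $\xi_{k-1}\zeta_{k-1}=\mu_{k-1}$ and $\xi_k=\sigma_k\xi_{k-1}$, then $\zeta_k=\zeta_{k-1}$.

Write $\Delta\xi_k=\xi_k-\xi_{k-1}$. The *signature* of a strand consists of the following numbers, for $1\le k,l\le T$:

$$G_{kl}=\frac{\Delta\xi_k\,\Delta\zeta_l}{\mu_{\min\{k,l\}-1}},\qquad F_k=-\frac{\zeta_{k-1}\Delta\xi_k}{\mu_{k-1}},\qquad F'_k=-\frac{\xi_{k-1}\Delta\zeta_k}{\mu_{k-1}}.$$

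Exchanging $\xi$ and $\zeta$ gives another strand, called the mirror. Mirroring transposes $G$ and exchanges $F$ with $F'$. Finally, put

$$\phi_k=\frac{\delta\mu_T}2+\sum_{i>k}p_i(\mu_{i-1}-\mu_i),\qquad\psi_k=\frac{\delta\mu_T}2+\sum_{i>k}(1-p_i)(\mu_{i-1}-\mu_i).$$

**Lemma 4.** Suppose Assumptions B hold, and let $c_0=\delta^3/128$.

(i) There are four strands, with $\xi=\phi$, $\xi\equiv1$, $\zeta=\psi$, and $\zeta\equiv1$, respectively. Their signatures are $O^*(1)$.

(ii) For $i\ne j$ and $R\ge1$ there is a strand, continuous in $R$, with $G_{ij}=-R^2+O^*(R)$. All other entries of its signature are $O^*(R)$.

(iii) For each $i$ and $|\alpha|,|\alpha'|\le\delta c_0/2$, there is a pair of strands, continuous in $(\alpha,\alpha')$, whose entries $F_i$ add up to $2c_0+\alpha$ and whose entries $G_{ii}$ add up to $\alpha'$. In both strands, $F_k=G_{kk}=0$ for $k\ne i$, and all $|G_{kl}|\le1$.

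**Proof.** (i) The sequence $\phi$ decreases, and $\delta\mu_k/2\le\phi_k\le\mu_k$. For $\xi=\phi$, (8) gives $\zeta_k\le2(k+1)/\delta$, so the signature is $O^*(1)$. The same holds for $\xi=\psi$. For $\xi\equiv1$, we have $G=F=0$ and $F'_k=1-\sigma_k$. Mirroring gives the last two strands.

(ii) By mirroring, we may assume $i<j$. Set

$$\xi_k=\begin{cases}R\mu_{i-1},&k<i,\\ \mu_k,&i\le k<j,\\ \mu_k/R,&k\ge j.\end{cases}$$

In model (N), replace $\xi_{j-1}$ by $\mu_j/R$. The sequence is nonincreasing in both models.

From (8), $\zeta_k=\mu_k/(R\mu_{i-1})$ for $k<i$, and $\zeta_k=R$ for $k\ge j$. For $i\le k<j$ we have $\zeta_k\le1+\zeta_{k-1}$, so $\zeta_k\le T$. The increments therefore satisfy

$$\Delta\xi_k=0\ \ (k<i),\qquad\Delta\xi_i=-\mu_{i-1}(R+O^*(1)),\qquad|\Delta\xi_k|\le\xi_{k-1}\le\mu_{k-1}\ \ (k>i),$$

$$|\Delta\zeta_l|\le\frac{\mu_{l-1}}{R\mu_{i-1}}\ \ (l<i),\qquad|\Delta\zeta_l|\le T\ \ (i\le l<j),\qquad\Delta\zeta_j=R+O^*(1),$$

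and $\Delta\zeta_l=0$ for $l>j$. Substituting these bounds in the signature proves (ii).

(iii) For $|\omega|\le\delta/2$, let $\xi_k=1$ for $k<i$ and $\xi_k=1-\omega$ for $k\ge i$. Then $\zeta_k=\mu_k/\xi_k$, except that $\zeta_i=\mu_i+\omega\mu_{i-1}$ in model (N). In all cases $0<\zeta_k\le2\mu_k$, which gives $|G_{kl}|\le1$.

Only $\Delta\xi_i$ can be nonzero. We have $F_i=\omega$ and $G_{ii}=\chi(\omega)$, where

$$\chi(\omega)=\frac{\omega(1-\sigma_i-\omega)}{1-\omega}\ \ \text{in (C)},\qquad\chi(\omega)=\omega(1-\sigma_i-\omega)\ \ \text{in (N)}.$$

In both cases $\chi''\le-\delta$ on $[-\delta/2,\delta/2]$, and $\delta\omega/2\le\chi(\omega)\le\omega$ on $[0,\delta/4]$.

Take the two strands with $\omega=c\pm r$, where $c=c_0+\alpha/2$ and $0\le r\le\delta/4$. The sum $\chi(c+r)+\chi(c-r)$ decreases strictly in $r$. It is at least $\delta c_0/2$ at $r=0$. At $r=\delta/4$ it is at most $2c-\delta^3/16\le-\delta^3/32$. It therefore equals $\alpha'$ for a unique $r$, which depends continuously on $(\alpha,\alpha')$. ■

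The next proof uses the Poincaré-Miranda theorem.[15] It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component has opposite signs on the two corresponding faces.

**Lemma 5.** Suppose Assumptions B hold and $n\ge(T/\delta)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. There are $n$ strands whose signatures satisfy

$$\sum G_{kl}=0,\qquad\sum F_k=np_k(1-\sigma_k)\qquad(1\le k,l\le T).\tag{9}$$

The first four are those of Lemma 4(i). For each $i$, there is one in which $\xi$ decreases at step $i$ and is otherwise constant, and one in which $\zeta$ does so.

**Proof.** Let $K=\lceil n^{3/4}\rceil$ and $J=\lfloor\delta n/(4T)\rfloor$. From Lemma 4, take:

- the four strands of (i);
- one strand of (ii) for each ordered pair $i\ne j$, with parameter $R_{ij}\in[1,2\sqrt n]$;
- $K$ copies of the pair in (iii) for each $i$.

The other $n-O^*(K)$ strands form the *bulk*. Each is given by a pattern $\pi\in\{0,1\}^T$ through

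$$\xi_0=1,\qquad\xi_k=\sigma_k^{\pi_k}\xi_{k-1},\qquad\zeta_k=\mu_k/\xi_k.$$

Such a strand has $F_k=\pi_k(1-\sigma_k)$, $G_{kk}=0$, and $0\le G_{kl}\le1$. If $k<l$ and the only zero of $\pi$ is at $l$, then $G_{kl}\ge\delta^2$. The same bound holds if $k>l$ and the only one of $\pi$ is at $k$.

Include $J$ copies of each of these $2T$ special patterns. They use at most $\delta n/2$ strands and provide the strands in the last sentence of the lemma. Choose the remaining patterns, position by position, so that the number of bulk strands with $\pi_k=1$ is a nearest integer to

$$np_k-2Kc_0/(1-\sigma_k).$$

This is possible because the required numbers of ones and of zeros are both at least $\delta n-O^*(K)\ge\delta n/2$. For $k\ne l$, the bulk total $B_{kl}$ of $G_{kl}$ lies in $[\delta^2J,n]$.

Fix the parameters $R_{ij}$. To meet the equations for $F_i$ and $G_{ii}$ in (9), the pairs of type (iii) must supply $2Kc_0+O^*(\sqrt n)$ and $O^*(\sqrt n)$, respectively. This calls for $\alpha,\alpha'=O^*(n^{-1/4})$, which are admissible for large $C_0$. These equations can thus be met exactly, by strands that depend continuously on the $R_{ij}$.

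The remaining totals are

$$\sum G_{ij}=B_{ij}-R_{ij}^2+O^*(n^{3/4})\qquad(i\ne j).$$

For large $C_0$, this is positive on the face $R_{ij}=1$ and negative on the face $R_{ij}=2\sqrt n$. The Poincaré-Miranda theorem gives a common zero. ■

**Theorem 3.** Suppose Assumptions B hold and $n\ge(T/\delta)^{C_0}$. In either model, there is a family of regular problems, indexed by $p_*\in[\delta,1-\delta]$, with the following properties.

(a) Each problem has $n$ variables, $T+1$ degrees of freedom, and exactly the shares $p_1,\dots,p_T,p_*$.

(b) The vectors $g$ and $b$ and all iterates $(x_k,\lambda_k,v_k)$, $0\le k\le T$, are the same throughout the family.

**Proof.** Use the strands of Lemma 5 as the coordinates of $(x_k,v_k)$. These vectors are positive and satisfy the equation of the model. By (9),

$$\Delta x_k^T\Delta v_l=0,\qquad v_l^T\Delta x_k=n(\phi_k-\phi_{k-1})$$

for all $k$ and $l$. Summing the equation of the model gives $x_k^Tv_k=n\mu_k$. Since $\phi_l+\psi_l=\mu_l-(1-\delta)\mu_T$, it follows that

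$$x_k^Tv_l=n\big(\phi_k+\psi_l+(1-\delta)\mu_T\big).\tag{10}$$

Define the nonnegative vectors

$$v^*=ne_1+n(p_*-\delta/2)\mu_Te_2,\qquad x^*=ne_3+n(1-p_*-\delta/2)\mu_Te_4.$$

They are complementary. By (10) and the choice of the first four strands, $x_k^Tv^*+v_l^Tx^*=x_k^Tv_l$. Hence

$$(x_k-x^*)^T(v_l-v^*)=0\qquad(0\le k,l\le T).$$

Take $g=v_0$, $L=\operatorname{span}\{x_k-x^*\}_{k=0}^T$, and the feasible set $(x^*+L)\cap\mathbb R^n_+$. Every $(x_k,v_k)$ is strictly feasible, so these are the iterates of the model. The pair $(x^*,v^*)$ is feasible and complementary, hence optimal. Therefore

$$f(x_k)-f^*=x_k^Tv^*=n\big(\phi_k+(p_*-\delta/2)\mu_T\big),$$

which gives the prescribed shares.

For uniqueness, let $x=x^*+\sum_k\gamma_k(x_k-x^*)$ be optimal, and put $\Gamma_i=\sum_{k<i}\gamma_k$. Complementarity with $v^*$ forces the first two coordinates of $x$ to vanish. The second coordinate gives $\sum_k\gamma_k=0$. The first then gives

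$$\sum_{i=1}^Tp_i(\mu_{i-1}-\mu_i)\Gamma_i=0.$$

On a bulk strand whose $\xi$ decreases only at step $i$, the coordinate of $x$ is a positive multiple of $\Gamma_i$. Thus every $\Gamma_i\ge0$, and so all $\Gamma_i$ and all $\gamma_k$ vanish. This proves uniqueness. Applied to $x=x^*$, it also proves $\dim L=T+1$.

The strands whose $\zeta$ changes at a single step show that the vectors $v_k-v_0$, $1\le k\le T$, are independent. Take them as the first $T$ columns of $A$, and complete them to a basis of $L^\perp$. Then $\lambda_0=0$ and $\lambda_k=e_k$ for every $p_*$.

By (10), $x_0^T(v_1-v_0)\ne0$. Subtracting multiples of the first column makes the added columns orthogonal to $x_0$. Then $b=A^Tx_0$ is also independent of $p_*$. ■

**Remark 1.** The examples contain repeated constraints and are degenerate at the solution. In model (N), a few coordinates pass close to the boundary. The fraction-to-the-boundary rule accepts these steps when its parameter is sufficiently close to one, depending on the instance. We make no claim about runs damped by a line search, or about barrier parameters chosen by a quality function.

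## Consequences for Termination Criteria

### Rules based on the iterates

Let $\varepsilon_0\in(0,1)$ be the tolerance. At feasible iterates with search directions $d_k$, the convergence depth and the degree of progress of Chen et al.[1] are at least one exactly when, respectively,

$$\max\{|g^Td_k|,\mu\}\le\varepsilon_0,\qquad\max\{|f(x_k)-f(x_{k-1})|,\mu\}\le\varepsilon_0.\tag{11}$$

CDC stops if the first test holds, or if the second has held more than a preset number of times.

More generally, a *termination rule* is any stopping decision based on $g$, $b$, the barrier parameters, and the iterates computed so far. It may use all KKT residuals, since these are functions of the iterates in both models. In model (N), a test that uses $d_k=x_{k+1}-x_k$ counts as acting at iteration $k+1$. A rule may not read $A$, with which it could solve the problem itself.

A rule is *safe* if, on every regular problem, it stops only when $f(x_k)-f^*\le\varepsilon_0$. The duality gap test $n\mu_k\le\varepsilon_0$ is safe.

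**Theorem 4.** Let $\sigma,\kappa\in(0,1)$, $T\ge2$, and $\mu_k=\sigma^k\mu_0$. For each statement below there are a value of $\mu_0$ and a regular problem for which it holds. The size of the problem is polynomial in $T$, $1/\kappa$, $1/(1-\sigma)$, and $\sigma^{-T}$.

(a) In either model, all of $x_0,\dots,x_T$ have error at most $\kappa\varepsilon_0$, and $n\mu_T=(1+\kappa)\varepsilon_0$, but no safe rule stops at any $k\le T$.

(b) In model (N), both tests (11) hold at $k=1,\dots,T-1$, but all of $x_0,\dots,x_T$ have error at least $\varepsilon_0/\kappa$.

**Proof.** Apply Theorem 3 with $\delta=\kappa\sigma^T(1-\sigma)/2$ and all $p_k=\delta$. The size $n\ge1/\delta$ can be fixed before $\mu_0$. For $p_*=\delta$, the error at $x_k$ is $\delta n\mu_k$. For $p_*=1-\delta$, it is at least $(1-\delta)n\mu_T$.

(a) Choose $n\mu_T=(1+\kappa)\varepsilon_0$. The errors in the first problem are at most $2\delta\sigma^{-T}\varepsilon_0\le\kappa\varepsilon_0$. Those in the second are at least $(1-\kappa/2)(1+\kappa)\varepsilon_0>\varepsilon_0$, so a safe rule cannot stop there. The rule receives identical input on the first problem.

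(b) Choose $\delta n\mu_0=\varepsilon_0$ and use the second problem. All barrier parameters are at most $\varepsilon_0$. So are all the quantities $|g^Td_k|=f(x_k)-f(x_{k+1})$, $0\le k<T$. The errors are at least $(1-\delta)\sigma^T\varepsilon_0/\delta\ge\varepsilon_0/\kappa$. ■

Part (b) does not conflict with a bound whose constant depends on the problem. It shows that no number of repeated tests gives a constant valid for all problems.

### What a predicted improvement does certify

At a central point, the Newton direction for a new parameter $\mu^+<\mu$ is $d=(\mu^+-\mu)\dot x$. Thus $|g^Td|=(\mu-\mu^+)\,np(\mu)$. The next bound uses a dual line search, in the manner of Todd and Burrell.[16] It also uses Samuelson's inequality,[17] which says that none of $n$ numbers is more than $\sqrt{n-1}$ standard deviations from their mean.

**Theorem 5.** Let $n\ge2$. At a central point with $p=p(\mu)\in(0,1)$,

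$$f(x(\mu))-f^*\le n\mu\,\frac{\sqrt{(n-1)p}}{\sqrt{(n-1)p}+\sqrt{1-p}}.\tag{12}$$

For every such $n$, $p$, and $\mu$, equality holds for a regular problem with one degree of freedom.

**Proof.** Scale the variables so that $x=e$ and $v=\mu e$. By Lemma 1, the entries of $u$ have mean $p$ and variance $p(1-p)$. Samuelson's inequality gives

$$1-u_i\le H:=1-p+\sqrt{(n-1)p(1-p)}.$$

Since $e-u\in L^\perp$, the vector $\mu\big(e-(e-u)/H\big)$ is dual feasible. Its inner product with $e$ is $n\mu\big(1-(1-p)/H\big)$, which is the right side of (12).

For equality, set

$$u_1=p-\sqrt{(n-1)p(1-p)},\qquad u_2=\dots=u_n=p+\sqrt{p(1-p)/(n-1)}.$$

Minimize $\mu e^Tx$ over the nonnegative points of the line $e+\mathbb Ru$. The point $e$ is central, and $e^Tu=\|u\|^2=np$, so $p(\mu)=p$. The unique solution is $e-u/u_2$. The error at $e$ is $n\mu p/u_2$, which equals the right side of (12). ■

The factor in (12) tends to one as $np\to\infty$. At $p=1/n$ the predicted improvement is below $\mu$, yet the worst-case error is exactly half the duality gap.

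## Conclusions

For linear programs with exactly solved barrier problems, strict monotonicity and the duality gap are the only restrictions on a nontrivial finite convergence curve. Two degrees of freedom produce every such curve. For shares bounded away from zero and one, the number of variables used has optimal order. Undamped Newton steps produce these curves as well. The early concentration of progress that motivates CDC is thus a property of particular problems, and the two iterations do not guarantee it.

In both iterations, even the full record of primal and dual iterates can leave the optimal value undetermined across almost the whole duality gap. A termination rule with a better worst-case guarantee must use the constraint matrix, a bound on the problem size, or knowledge of the problem class. It remains open which curves occur with damped steps and adaptively chosen barrier parameters.

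## Literature Cited

1. Chen W, Shao Z, Wang K, Chen X, Biegler LT. Convergence depth control for interior point methods. *AIChE J*. 2010. DOI 10.1002/aic.12225.
2. Wächter A, Biegler LT. On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming. *Math Program*. 2006;106:25–57.
3. Wang KX, Shao ZJ, Zhang ZJ, et al. Convergence depth control for process system optimization. *Ind Eng Chem Res*. 2007;46:7729–7738.
4. Fiacco AV, McCormick GP. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. New York: Wiley, 1968.
5. Roos C, Terlaky T, Vial JP. *Interior Point Methods for Linear Optimization*. New York: Springer, 2005.
6. Mizuno S, Todd MJ, Tunçel L. Monotonicity of primal and dual objective values in primal-dual interior-point algorithms. *SIAM J Optim*. 1994;4:613–625.
7. Zong M, Lee YT, Yue MC. Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.
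8. Deza A, Nematollahi E, Terlaky T. How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. *Math Program*. 2008;113:1–14.
9. Allamigeon X, Benchimol P, Gaubert S, Joswig M. Log-barrier interior point methods are not strongly polynomial. *SIAM J Appl Algebra Geom*. 2018;2:140–178.
10. Bolte J, Pauwels E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
11. Cartis C, Gould NIM, Toint PL. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J Optim*. 2010;20:2833–2852.
12. Greenbaum A, Pták V, Strakoš Z. Any nonincreasing convergence curve is possible for GMRES. *SIAM J Matrix Anal Appl*. 1996;17:465–469.
13. Seymour PD, Zaslavsky T. Averaging sets: a generalization of mean values and spherical designs. *Adv Math*. 1984;52:213–240.
14. Sonnevend G, Stoer J, Zhao G. On the complexity of following the central path of linear programs by linear extrapolation II. *Math Program*. 1991;52:527–553.
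15. Kulpa W. The Poincaré-Miranda theorem. *Am Math Monthly*. 1997;104:545–550.
16. Todd MJ, Burrell BP. An extension of Karmarkar's algorithm for linear programming using dual variables. *Algorithmica*. 1986;1:409–424.
17. Samuelson PA. How deviant can you be? *J Am Stat Assoc*. 1968;63:1522–1525.
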